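# What a Known Reference Policy Is Worth: Minimax Rates for Reward Learning under Misspecified Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning from human feedback (RLHF) usually fits a Bradley–Terry reward to comparisons that need not follow that model. Ye et al. (2025) showed that the reference policy, which generated the compared responses, can be used to lower the asymptotic variance of this fit. We determine what knowledge of that policy is worth when it is used optimally. For arbitrary preferences, $n$ comparisons and $M$ candidate rewards of range $B$, we find the minimax excess cross-entropy up to universal constants, with and without the reference policy. Let $\varepsilon=(\log M)/n$. For fixed $B$ and large $n$, knowing the policy lowers the risk from $e^{B}\varepsilon$ to $e^{B/2}\varepsilon$. For $B=\log(1/\varepsilon)$, it lowers the risk from $\varepsilon^{1/2}$ to $\varepsilon^{3/4}$, up to logarithms. For unbounded rewards, it makes an unlearnable problem learnable. No method that returns a member of the reward class can obtain these gains. We give an algorithm that does, and show that about $\varepsilon^{-1/4}$ unlabeled responses per prompt suffice for the exponent $3/4$.

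## 1. Introduction

Large language models are commonly aligned by learning from human comparisons of their responses (Christiano et al., 2017). Most pipelines summarize the comparisons by a scalar reward, fitted under the Bradley–Terry (BT) model (Bradley and Terry, 1952). The reward is either trained explicitly or parameterized through the policy, as in direct preference optimization (DPO; Rafailov et al., 2023). Two things can go wrong. Preferences can be intransitive (Tversky, 1969), so that no reward describes them. The chosen reward class can also miss the best reward.

Ye et al. (2025) observed that this problem comes with an unusual resource. The compared responses are drawn from a reference policy that the analyst knows. Their variance-reduced preference optimization (VRPO) combines this policy with an auxiliary preference model to form a control variate. They prove a reduction of the asymptotic variance under misspecification, assuming a nonsingular Hessian and a consistent auxiliary model.

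This leaves the size of the available gain open. Does the reference policy only improve a variance constant, or does it change the order of the number of labels needed? We show that it changes the order, and that a different use of the policy is required.

**Our contribution:**

1. We determine the minimax risk of reward learning under arbitrary preferences, with and without the reference policy (Theorems 5.1 and 5.2). The bounds match in $n$, $M$ and $B$ simultaneously. They need no eigenvalue condition and no consistent preference model.
2. We show that every method confined to the linear span of the reward class has the slower rate in the worst case, even when it knows the reference policy. This includes VRPO.
3. We propose reference-calibrated preference aggregation (RCPA), which attains the faster rate. An explicit version needs only a limited number of unlabeled responses (Theorem 5.4).

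| Model setting | Reference policy unknown | Reference policy known |
|---|---|---|
| Correctly specified | $\varepsilon$ | $\varepsilon$ |
| Only the preference model is misspecified | $\varepsilon^{3/4}$ | $\varepsilon^{3/4}$ |
| The reward class may also be misspecified | $\varepsilon^{1/2}$ | $\varepsilon^{3/4}$ |

*Table 1. Minimax excess cross-entropy at $B=\log(1/\varepsilon)$, up to powers of $B$. The first row is classical.*

Section 2 reviews earlier work, Section 3 fixes the setting and Section 4 describes RCPA. Section 5 states the results and Section 6 concludes. All proofs are in the Supplementary Material.

## 2. Related Work

**Reward-based RLHF.** Zhu et al. (2023) give finite-sample bounds for correctly specified BT rewards. Without that assumption, the best unrestricted reward orders responses by their win rates (Siththaranjan et al., 2024). Pukdee et al. (2026) study it as a projection and construct non-BT preferences with a prescribed projection. Our lower bounds use perturbations of this kind, viewed as flows as in Jiang et al. (2011). Lee et al. (2026) analyze pairwise squared losses with numerical rewards, which is a different observation model.

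**Robust methods for RLHF.** The closest work is Ye et al. (2025). We take from it the setting and the idea of pairing a reward-free auxiliary model with a primary reward. E. Xu et al. (2025) give doubly robust estimators of a policy's win rate. Frankel et al. (2026) use pseudo-labels with bias control. To our knowledge, the minimax risks studied here have not been determined before.

**Logistic regression and aggregation.** Hazan et al. (2014) prove an $n^{-1/2}$ lower bound for proper logistic regression unless $n$ is exponential in the parameter range. We borrow their device of placing noisy labels where the loss is nearly linear. Predictors that may output arbitrary probabilities escape this bound (Foster et al., 2018; Di Gennaro et al., 2026). A reward learner lies between the two cases. It may leave the class, but it must output a reward, and a mixture of BT models is generally not a BT model.

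We use exponential weights (Vovk, 1990; Audibert, 2009) and the minimax argument linking exponential moment bounds to approximate mixability (van Erven et al., 2015). The main new ingredient is a variance inequality for the BT projection (Lemma S.1).

**Semi-supervised learning.** Efficiency theory describes how unlabeled data improve asymptotic variances under misspecification (Chakrabortty and Cai, 2018; Z. Xu et al., 2025). Göpfert et al. (2019) ask when they can improve rates in classification. Our separation assumes no relation between the reference policy and the preferences.

## 3. Reinforcement Learning from Human Feedback Preliminaries

**The data.** Prompts and responses lie in finite sets $\mathcal X$ and $\mathcal Y$, whose sizes never enter the bounds. A prompt $X\sim\rho$ is drawn, followed by two independent responses from the reference policy $\pi(\cdot\mid X)$. An annotator prefers $y$ to $y'$ with probability $p(X,y,y')$. The only restriction is $p(x,y,y')+p(x,y',y)=1$. We observe $n$ independent copies $O_1,\dots,O_n$ of $O=(X,Y^{w},Y^{l})$, listing the winner first.

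**The model.** Let $s(u)=\log(1+e^u)$, and let $\sigma=s'$ be the sigmoid. The cross-entropy of a reward $r:\mathcal X\times\mathcal Y\to\mathbb R$ is
$$
\ell_r(O)=s\{r(X,Y^{l})-r(X,Y^{w})\},\qquad L(r)=\mathbb E\,\ell_r(O).
$$
We are given a class $\mathcal R$ of at most $M$ rewards with values in $[0,B]$. Throughout, $M\ge2$, $B\ge1$, $n\ge\log M$, and
$$
\varepsilon=(\log M)/n,\qquad \kappa=e^B .
$$

**Reward estimation.** An estimator $\widehat r$ may be any reward function. Its excess risk is $\mathcal E(\widehat r)=\mathbb E L(\widehat r)-\min_{r\in\mathcal R}L(r)$. Define
$$
\mathfrak R_{\rm known}=\sup_{\mathcal X,\mathcal Y,\mathcal R,\pi}\ \inf_{\widehat r}\ \sup_{\rho,p}\mathcal E(\widehat r),
\qquad
\mathfrak R_{\rm unknown}=\sup_{\mathcal X,\mathcal Y,\mathcal R}\ \inf_{\widehat r}\ \sup_{\pi,\rho,p}\mathcal E(\widehat r).
$$
Define $\mathfrak R_{\rm span}$ like $\mathfrak R_{\rm known}$, with $\widehat r$ restricted to the linear span of $\mathcal R$. This covers maximum likelihood, averaged ensembles, and VRPO with any auxiliary model fitted from the data and $\pi$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

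## 4. Reference-Calibrated Preference Aggregation

Fix a learning rate $\eta>0$. For $i=1,\dots,n$, let $w_i(r)\propto\exp\{-\eta\sum_{j<i}\ell_r(O_j)\}$ be a distribution on $\mathcal R$. The auxiliary model is the reward-free score
$$
q_i(x,y,y')=\Big[\sum_{r\in\mathcal R}w_i(r)\,\sigma\{r(x,y)-r(x,y')\}^{\eta}\Big]^{1/\eta}.
$$
RCPA uses the reference policy to convert $q_i$ into a reward $f_i$, separately at each prompt. It returns $\widehat r=n^{-1}\sum_i f_i$. We give two conversions and suppress the prompt.

**Exact calibration.** Let $f_i$ solve the convex program
$$
\min_{f\in[0,B]^{\mathcal Y}}\ \mathbb E_{Y,Y'\sim\pi}\max\Big\{\log\frac{q_i(Y,Y')}{\sigma\{f(Y)-f(Y')\}},\ \log\frac{q_i(Y',Y)}{\sigma\{f(Y')-f(Y)\}}\Big\}. \tag{1}
$$
The maximum protects against either label, so $q_i$ need not be close to $p$. If $B>2\varepsilon^{-1/2}$, each candidate reward is first compressed by the monotone map in Section S.3.

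**Sampled calibration.** Round $B$ up to an integer. Put
$$
\bar f(y)=\mathbb E_{r\sim w_i}r(y),\qquad v(y,y')=\operatorname{Var}_{r\sim w_i}\{r(y)-r(y')\}.
$$

1. Draw two groups of $m$ unlabeled responses from $\pi$. The same groups serve for every $i$.
2. For each level $k=0,\dots,B$, scan the first group if $k$ is even and the second if $k$ is odd. Accept each response $y$ independently with probability $e^{-|\bar f(y)-k|}$. The first accepted response, if there is one, is the *anchor* $\widetilde Y_k$.
3. For $k<B$, set $v_k=v(\widetilde Y_k,\widetilde Y_{k+1})$ if both anchors exist, and $v_k=B^2$ otherwise.
4. Let $\gamma(t)=6\eta Bv_k$ on $[k,k+1)$, and set $f_i(y)=\bar f(y)-\int_0^{\bar f(y)}\gamma(t)\,dt$.

Thus the mean reward is contracted at levels that the reference policy rarely visits, and at levels where the candidates disagree.

Either output can be used in two-stage RLHF. In the one-stage formulation, the policy proportional to $\pi e^{\widehat r/\beta}$ has population DPO loss $L(\widehat r)$.

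## 5. Theoretical Results

### 5.1 Minimax Guarantees

**Theorem 5.1 (Known reference policy).** *We have*
$$
\mathfrak R_{\rm known}\asymp\min\Big\{\varepsilon^{3/4}\sqrt{\log(1+\kappa\sqrt\varepsilon)},\ \sqrt\varepsilon\Big\}.
$$
*RCPA with exact calibration and the learning rate of Section S.3 attains this rate.*

**Theorem 5.2 (Unknown reference policy, or output in the span).** *We have*
$$
\mathfrak R_{\rm unknown}\asymp\mathfrak R_{\rm span}\asymp\min\Big\{\sqrt{\varepsilon/B}\,\log(1+\kappa\sqrt{\varepsilon B}),\ 1\Big\}.
$$

Three regimes are worth noting.

- For fixed $B$ and large $n$, the two rates are $\sqrt\kappa\,\varepsilon$ and $\kappa\varepsilon$.
- For $\log(1/\varepsilon)\le B\le\varepsilon^{-1/2}$, they are $\sqrt B\,\varepsilon^{3/4}$ and $\sqrt B\,\varepsilon^{1/2}$.
- For unrestricted $B$, they are $\sqrt\varepsilon$ and $1$. Without the reference policy, uniform consistency then fails even for two candidate rewards.

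The exponent $3/4$ comes from the independence of the two responses. Informally, let $a$ be the probability that a response has reward near a given level. The loss has curvature of order $a$ there. At the BT projection, a response below that level beats one above it with probability $O(a^2)$. The resulting error is at most of order $\min\{\varepsilon/a,\ a\sqrt\varepsilon\}\le\varepsilon^{3/4}$. A reward that is merely best in its class need not obey the $a^2$ bound, and the reference policy is what allows us to repair it.

The next result gives the second row of Table 1.

**Corollary 5.3 (Preference misspecification only).** *Let $B\le2\varepsilon^{-1/2}$, and restrict to instances in which $\mathcal R$ contains a minimizer of $L$ over all rewards. The minimax rate is that of Theorem 5.1, whether or not $\pi$ is known. Maximum likelihood over $\mathcal R$ attains it.*

Sampling access to the reference policy is enough for the faster exponent.

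**Theorem 5.4 (Finitely many generations).** *For every integer $m\ge1$, RCPA with sampled calibration and the learning rate of Section S.6 satisfies, for all $\rho,\pi,p$,*
$$
\mathcal E(\widehat r)\lesssim \frac{B^2\sqrt\varepsilon}{m}+(Bm+B^4)\,\varepsilon .
$$

Up to powers of $B$, the $2m$ generations therefore act like an $m^2$-fold increase in labels, until $m\approx\varepsilon^{-1/4}$. They are needed only at prompts where $\widehat r$ is evaluated.

The results also cover parametric rewards. For a Lipschitz model on a bounded subset of $\mathbb R^d$, apply the upper bounds to a $1/n$-net, which has $\log M=O(d\log n)$. The classes in our lower bounds are the vertices of an affinely parameterized cube. The lower bounds therefore hold for $d$-parameter affine models with $\varepsilon=d/n$.

### 5.2 Suboptimality Guarantees

Under arbitrary preferences there is no true reward, so we evaluate a policy by its probability of beating the reference policy. Let $J_N(r)$ be this probability for the policy that draws $N$ responses from $\pi$ and returns one with the largest $r$. Let $J_N^*$ be the best value over all rules for selecting among $N$ such draws.

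**Proposition 5.5 (Suboptimality gap).** *Let $\mathcal A=\min_{\mathcal R}L-\inf_rL(r)$, the infimum being over all rewards. Every estimator satisfies*
$$
J_N^*-\mathbb EJ_N(\widehat r)\le\sqrt{N\{\mathcal A+\mathcal E(\widehat r)\}/2}.
$$

This is an elementary quantitative form of the win-rate characterization of Siththaranjan et al. (2024). It converts each upper bound above into a policy guarantee.

## 6. Conclusion

Under misspecification, knowing the reference policy changes the minimax order of reward learning. The gain requires prompt-dependent calibration that leaves the span of the reward class.

Our lower bounds are worst-case statements about cross-entropy, and we do not claim matching lower bounds for policy suboptimality. Whether the dependence on $m$ in Theorem 5.4 is optimal remains open. We have not optimized constants or computation, and we report no experiments.

# Supplementary Material: Proofs

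## S.1 Notation and elementary facts

We usually fix a prompt and discard responses of probability zero. Let $Y,Y'\sim\pi$ be independent, and write $\Delta_f=f(Y)-f(Y')$ and $\mathbb E[Z;A]=\mathbb E[Z1_A]$. The true and fitted win rates are $b(y)=\mathbb E\,p(y,Y')$ and $b_f(y)=\mathbb E\,\sigma\{f(y)-f(Y')\}$. Put
$$
K(\Delta,\delta)=s(\Delta+\delta)-s(\Delta)-\sigma(\Delta)\delta,\qquad H(\delta)=|\delta|-1+e^{-|\delta|}.
$$
Here $K$ is the Kullback–Leibler (KL) divergence of $\mathrm{Ber}\{\sigma(\Delta)\}$ from $\mathrm{Ber}\{\sigma(\Delta+\delta)\}$.

The function $H$ is even and convex, with $H(\delta)\asymp\min(\delta^2,|\delta|)$ and $|\delta|\le1+H(\delta)$. Hence $H(\delta_1+\delta_2+\delta_3)\lesssim\sum_jH(\delta_j)$, and $\delta^2\lesssim BH(\delta)$ for $|\delta|\le2B$.

Since $L(f)=\mathbb E[s(\Delta_f)-p(Y,Y')\Delta_f]$,
$$
L(f+h)-L(f)=2\,\mathbb E[(b_f-b)(Y)h(Y)]+\mathbb EK(\Delta_f,\Delta_h). \tag{S1}
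$$
Taylor's formula and $\sigma'(u)\ge e^{-|u|}/4$ give
$$
K(\Delta,\delta)=K(-\Delta,-\delta)\ge\frac14\int_0^\infty(\delta-z)_+e^{-|\Delta+z|}dz,
\qquad K(\Delta,\delta)\ge\frac14e^{-|\Delta|}H(\delta). \tag{S2}
$$

Call a comparison an *upset* for $f$ if $f(Y^w)<f(Y^l)$. Let $f,r$ take values in $[0,B]$, and put $h=r-f$ and $\xi_r=\ell_r-\ell_f$. Then
$$
|\xi_r|\le\min(B,|\Delta_h|)\ \text{ always},\qquad \xi_r^2\lesssim BK(\Delta_f,\Delta_h)\ \text{ on non-upsets}. \tag{S3}
$$
For the second claim, note that $K$ is the mean of $e^{-\xi_r}-1+\xi_r\ge H(\xi_r)$ when the label follows the BT model of $f$. That model gives a non-upset probability at least $1/2$.

For a reward $f$ and a level $t\in\mathbb R$, define
$$
S(t)=\mathbb E[e^{f(Y)};f(Y)\le t],\qquad R(t)=\mathbb E[e^{-f(Y)};f(Y)>t],
$$
$$
a(t)=\mathbb Ee^{-|f(Y)-t|}=S(t)e^{-t}+R(t)e^{t}.
$$
By the independence of $Y$ and $Y'$,
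$$
c(t):=\mathbb E[e^{-|\Delta_f|};\,f(Y)\le t<f(Y')]=S(t)R(t)\le a(t)^2. \tag{S4}
$$

Finally, $\prod_iq_i(O_i)^\eta=|\mathcal R|^{-1}\sum_re^{-\eta\sum_i\ell_r(O_i)}$ by telescoping. Therefore
$$
\frac1n\sum_{i}\mathbb E[-\log q_i(O_i)]\le\min_{\mathcal R}L+\varepsilon/\eta. \tag{S5}
$$
Since $L$ is convex, it follows that
$$
\mathbb E[\ell_{f_i}(O_i)+\log q_i(O_i)]\le\delta_0\ \text{ for all } i\quad\Longrightarrow\quad\mathcal E(\widehat r)\le\varepsilon/\eta+\delta_0. \tag{S6}
$$

## S.2 A variance inequality for the Bradley–Terry projection

**Lemma S.1.** *Fix a prompt, $\pi$ and $p$. Let $f$ minimize $L$ over $[0,B]^{\mathcal Y}$. Let $r\in[0,B]^{\mathcal Y}$ and $D=L(r)-L(f)$. For $\tau>0$ put $B_\tau=\max\{0,\log(\kappa\tau^2)\}$. Then, for a universal $C_0\ge1$,*
$$
\mathbb E(\ell_r-\ell_f)^2\le C_0\{(B+\tau^{-1})D+\tau^2B_\tau^2\}.
$$

*Proof.* Put $h=r-f$. The linear term in (S1) is nonnegative by optimality. With (S2) this gives
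$$
\mathbb EK(\Delta_f,\Delta_h)\le D,\qquad \mathbb E[e^{-|\Delta_f|}H(\Delta_h)]\le4D. \tag{S7}
$$
By (S3), non-upsets contribute $O(BD)$. It remains to bound $\mathbb E[p(Y,Y')\Delta_h^2;\,f(Y)<f(Y')]$.

**Step 1: Consequences of optimality.** By (S1), $b(y)\le b_f(y)$ if $f(y)<B$, and $b(y)\ge b_f(y)$ if $f(y)>0$. For $t<B$, integrate the first inequality over $\{f(y)\le t\}$. Pairs inside this set cancel by antisymmetry. Since $\sigma(u)\le e^u$, we obtain
$$
\mathbb E[p(Y,Y');\,f(Y)\le t<f(Y')]\le c(t). \tag{S8}
$$
This also holds trivially for $t\ge B$. Next let
$$
u^+(y)=\mathbb E[p(y,Y');f(Y')>f(y)],\qquad u^-(y)=\mathbb E[p(Y',y);f(Y')<f(y)].
$$
Splitting by the sign of $f(Y')-f(y)$ shows that $b(y)-b_f(y)$ differs from $u^+(y)-u^-(y)$ by at most $a(f(y))$. Also $u^+(y)=0$ if $f(y)=B$, and $u^-(y)=0$ if $f(y)=0$. So in all cases
$$
|u^+(y)-u^-(y)|\le a(f(y)). \tag{S9}
$$

**Step 2: Splitting the perturbation.** Define a local average of $h$ and its residual:
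$$
g(t)=\mathbb E[h(Y)e^{-|f(Y)-t|}]/a(t),\qquad d(y)=h(y)-g(f(y)).
$$
The function $g$ is continuous and piecewise smooth, with $|g|\le B$ and $|d|\le2B$. For $0\le t_1<t_2\le B$, Jensen's inequality on $[0,B]$ gives
$$
\{g(t_2)-g(t_1)\}^2\lesssim B^2H\Big(\frac1B\int_{t_1}^{t_2}g'\Big)\le B\int_{t_1}^{t_2}H(g').
$$
Together with (S8), this yields
$$
\mathbb E[p(Y,Y')\Delta_h^2;\,f(Y)<f(Y')]\lesssim B\int cH(g')\,dt+\mathbb E[(u^++u^-)(Y)\,d(Y)^2]. \tag{S10}
$$

**Step 3: The local average.** We prove that
$$
\int cH(g')\,dt\lesssim D. \tag{S11}
$$
Only $t\in(\min f,\max f)$ matter. Take such a $t$ that is not a value of $f$. Let $Y_-$ and $Y_+$ be independent, with laws
$$
\pi(y)e^{f(y)}1\{f(y)\le t\}/S\qquad\text{and}\qquad\pi(y)e^{-f(y)}1\{f(y)>t\}/R .
$$
With $\zeta=Se^{-2t}/R$ we have $g=\{\zeta\,\mathbb Eh(Y_-)+\mathbb Eh(Y_+)\}/(1+\zeta)$. Hence
$$
g'=2\omega\,\mathbb E[h(Y_+)-h(Y_-)],\qquad \omega=\frac{\zeta}{(1+\zeta)^2}\le\min\Big(\zeta,\frac1\zeta,\frac14\Big).
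$$
Take independent copies $Y_\pm'$. Let $Y_\pm^*$ be whichever of $Y_\pm,Y'_\pm$ has $f$-value nearer to $t$, breaking ties in favor of $Y_\pm$. By convexity and the three-term inequality for $H$,
$$
cH(g')\lesssim c\,\omega\,\mathbb E\big[H\{h(Y_-)-h(Y_-')\}+H\{h(Y_+)-h(Y_+')\}+H\{h(Y_+^*)-h(Y_-^*)\}\big].
$$
Fix an unordered pair $\{y,y'\}$ with $f(y)\le f(y')$. Divide the coefficient of $H\{h(y)-h(y')\}$ on the right by $\pi(y)\pi(y')e^{f(y)-f(y')}$. By (S7), it suffices to show that this ratio has bounded integral in $t$.

- If $t>f(y')$, the ratio is $2(\omega/\zeta)e^{-2\{t-f(y')\}}\le2e^{-2\{t-f(y')\}}$.
- If $t<f(y)$, it is $2\omega\zeta e^{-2\{f(y)-t\}}\le2e^{-2\{f(y)-t\}}$.
- If $f(y)<t<f(y')$, put $S_0=S(f(y))\le S$ and $R_0=\mathbb E[e^{-f(Y)};f(Y)\ge f(y')]\le R$. Then $\mathbb P(Y_-^*=y)\le2\mathbb P(Y_-=y)S_0/S$, and likewise for $Y_+^*$. The ratio is therefore at most
$$
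4\omega\frac{S_0R_0}{SR}\le4\min\Big\{\frac{S_0}{R_0}e^{-2t},\ \frac{R_0}{S_0}e^{2t}\Big\}.
$$
Since $S_0$ and $R_0$ do not depend on $t$, this has integral at most $4$.

This proves (S11).

**Step 4: The residual.** Jensen's inequality and (S7) give $\mathbb E[a(f(Y))H(d(Y))]\le4D$. Therefore
$$
\mathbb E[a(f(Y))\,d(Y)^2]\lesssim BD. \tag{S12}
$$
Consider responses with $d(y)>0$. Those with $d(y)<0$ are handled by reflecting the reward axis and exchanging winners and losers. All expectations below are restricted to $d(Y)>0$.

The function $t\mapsto r(y)-t-g(t)$ equals $d(y)$ at $t=f(y)$ and tends to $-\infty$. Let $t_y>f(y)$ be the first point where it equals $d(y)/2$, and let $I_y=[f(y),t_y]$. The first bound in (S2) and Jensen's inequality give
$$
\mathbb E_{Y'}K\{f(y)-f(Y'),h(y)-h(Y')\}\ge\frac14\int_{f(y)}^\infty a(t)\{r(y)-t-g(t)\}_+dt\ge\frac{d(y)}8\int_{I_y}a .
$$
Consequently,
$$
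\mathbb E\Big[d(Y)\int_{I_Y}a\Big]\le8D. \tag{S13}
$$

Let $u(y)=\min\{u^-(y),\ \mathbb E[p(y,Y');f(Y')>t_y]\}$. For $z\in I_y$ we have $e^{-(z-f(y))}+\int_{f(y)}^ze^{-(z-t)}dt=1$. This implies $\mathbb P\{f(Y')\in I_y\}\le a(f(y))+\int_{I_y}a$. With (S9),
$$
u^+(y)+u^-(y)\le2u(y)+3a(f(y))+2\int_{I_y}a.
$$
By (S12) and (S13), the last two terms contribute $O(BD)$ to (S10). It remains to bound $\mathbb E[u(Y)d(Y)^2]$.

Define the set of rarely visited levels
$$
T=\big\{t:\ a(t)<\tau\min[\mathbb P\{f(Y)<t\},\mathbb P\{f(Y)>t\}]\big\}.
$$
We have $a(t)\ge e^{-t}\mathbb P\{f(Y)<t\}$ and $a(t)\ge e^{t-B}\mathbb P\{f(Y)>t\}$. Every $t\in T$ thus satisfies $\log(1/\tau)<t<B-\log(1/\tau)$, so $|T|\le B_\tau$. We also have:

- $c\le\tau^2$ on $T$, by (S4);
- $u(y)\le a(t)/\tau$ for $t\in I_y\setminus T$, by the definitions of $u$ and $T$;
- $\mathbb E[u(Y);\,t\in I_Y]\le c(t)$, by (S8).

Finally, $d(y)/2=\int_{I_y}(1+g')\le\int_{I_y}\{2+H(g')\}$. For nonnegative numbers, $d\le A_1+A_2$ implies $d^2\le2dA_1+A_2^2$. Taking $A_2=4|I_y\cap T|$ gives
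$$
d(y)^2\le8d(y)|I_y\setminus T|+8B\int_{I_y}H(g')+16B_\tau|I_y\cap T| .
$$
Multiply by $u(y)$ and take expectations. The three facts above, (S11) and (S13) yield
$$
\mathbb E[u(Y)d(Y)^2]\le\frac{64D}\tau+8B\int cH(g')+16B_\tau\int_Tc\ \lesssim\ (B+\tau^{-1})D+\tau^2B_\tau^2.\qquad\square
$$

## S.3 Upper bounds in Theorem 5.1 and Corollary 5.3

Put $\Lambda=\log(1+\kappa\sqrt\varepsilon)$ and $\delta_0=\varepsilon^{3/4}\sqrt\Lambda$.

**Step 1: The case $B\le2\varepsilon^{-1/2}$.** By concavity of the logarithm,
$$
\Lambda\ge\tfrac12B\sqrt\varepsilon\,\log(1+2\kappa/B)\ge B^2\sqrt\varepsilon/4.
$$
Also $\Lambda\le2B$. Thus
$$
B\varepsilon/2\le\delta_0\le2\sqrt\varepsilon. \tag{S14}
$$
Choose $\tau=\varepsilon^{1/4}\Lambda^{-1/2}$ and $\eta=\{2C_0(B+\tau^{-1})\}^{-1}$. Then $\varepsilon/\eta\lesssim\delta_0$. Since $z/\log(1+z)\le1+z$, we have $B_\tau\le\Lambda$, and so $\tau^3B_\tau^2\le\delta_0$.

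Fix a prompt and $p$, and let $f$ be as in Lemma S.1. As $e^{-z}\le1-z+z^2$ for $|z|\le1$, the lemma gives
$$
\mathbb Ee^{-\eta\xi_r}\le1-\tfrac\eta2\{L(r)-L(f)\}+\eta\delta_0\qquad(r\in\mathcal R). \tag{S15}
$$
For fixed weights $w_i$, the bound $\log z\le z-1$ then gives
$$
\mathbb E[\ell_f+\log q_i]=\eta^{-1}\,\mathbb E\log\sum_rw_i(r)e^{-\eta\xi_r}\le\delta_0 .
$$
Hence $\max_p\min_f\mathbb E[\ell_f+\log q_i]\le\delta_0$. The objective is continuous, convex in $f$ and affine in $p$, on compact convex sets. The minimax theorem allows us to exchange the two extrema. For fixed $f$, the maximum over $p$ is exactly the objective in (1). So $f_i$ satisfies the hypothesis of (S6) for every $p$ and $\rho$, and $\mathcal E(\widehat r)\lesssim\delta_0$. By (S14), this is the claimed rate.

**Step 2: Compression when $B>2\varepsilon^{-1/2}$.** Here the claimed rate is $\sqrt\varepsilon$, by (S14) at $B=2\varepsilon^{-1/2}$ and monotonicity of $\Lambda$ in $B$. Put $\lambda=\varepsilon^{-1/2}$. We use the covering argument behind the Hardy–Littlewood maximal inequality.

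Fix a prompt and $r\in\mathcal R$, and let $Q$ be the law of $r(Y)$. Let $U$ be the union of all compact intervals $J$ with $0<|J|\le\lambda Q(J)$. As $Q$ has finite support, finitely many of them cover $U$. A minimal subcover covers each point at most twice, so $|U|\le2\lambda$.

Every nondegenerate compact interval $I$ satisfies $|U\cap I|\ge\min\{|I|,\lambda Q(I)\}$. Indeed, if $I\not\subset U$, each component $J$ of $U\cap I$ has $|J|\ge\lambda Q(J)$, since otherwise it could be enlarged within $I$. All atoms of $Q$ lie in $U$, and we sum over components.

Set $r'(y)=|U\cap(-\infty,r(y)]|\in[0,2\lambda]$. This map is monotone and never enlarges a gap. Let $I$ be the interval between $r(Y)$ and $r(Y')$. The loss can rise only when the higher response wins and the gap has shrunk. It then rises by at most $e^{-\lambda Q(I)}$.

By the quantile representation, $Q(I)$ dominates the distance between two independent uniform variables on $[0,1]$. Thus $L(r')\le L(r)+2/\lambda$ for every $p$. Applying Step 1 to the compressed class gives $\mathcal E(\widehat r)\lesssim\sqrt\varepsilon$.

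**Step 3: Maximum likelihood.** Suppose $f\in\mathcal R$ minimizes $L$ over all rewards. Then (S15) holds at each prompt of positive probability, and hence after averaging over prompts. The maximum likelihood estimator has $\sum_i\xi_{\widehat r}(O_i)\le0$. Writing $D_r=L(r)-L(f)$,
$$
\mathbb Ee^{n\eta(D_{\widehat r}/2-\delta_0)}\le\sum_{r\in\mathcal R}e^{n\eta(D_r/2-\delta_0)}\big(\mathbb Ee^{-\eta\xi_r}\big)^n\le M .
$$
Jensen's inequality gives $\mathcal E(\widehat r)\le2\delta_0+2\varepsilon/\eta\lesssim\delta_0$. $\square$

## S.4 Upper bound in Theorem 5.2

Put $\Lambda'=\log(1+\kappa\sqrt{\varepsilon B})$. The zero reward has excess risk at most $\log2$. This settles the case $\varepsilon B>1$, in which $\sqrt{\varepsilon/B}\,\Lambda'\ge1$.

Assume $\varepsilon B\le1$. Concavity gives $\Lambda'\ge B\sqrt{\varepsilon B}$, so $B\varepsilon\le\sqrt{\varepsilon/B}\,\Lambda'$. Add the zero reward to $\mathcal R$ and take
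$$
\eta=\min\{\sqrt{\varepsilon B}/\Lambda',\ 1/(2B)\},\qquad f_i=\mathbb E_{r\sim w_i}r .
$$
The resulting estimator lies in the span and does not use $\pi$. Note that $\log(\kappa\eta)\le\Lambda'$.

Let $\phi(z)=e^{-\eta s(z)}$ on $[-B,B]$, where $\eta s\le1$. We have $\phi''\le0$ for $z\le\log(1/\eta)$, and $\phi''\le\eta^2$ everywhere. So $\phi(z)-\frac{\eta^2}2\{z-\log(1/\eta)\}_+^2$ is concave. Moreover, $\{z-\log(1/\eta)\}_+^2\le\Lambda'^2s(z)/B$ for $z\le B$.

Fix an observation, and let $Z=r(Y^l)-r(Y^w)$ with $r\sim w_i$. Jensen's inequality and $\phi\ge e^{-1}$ give
$$
\ell_{f_i}+\log q_i=\frac1\eta\log\frac{\mathbb E\phi(Z)}{\phi(\mathbb EZ)}\le\frac{e\eta\Lambda'^2}{2B}\,\mathbb Es(Z)\le\frac{e\eta\Lambda'^2}{B}(-\log q_i).
$$
The last step uses $-\log q_i\ge\{1-\mathbb E\phi(Z)\}/\eta\ge\mathbb Es(Z)/2$.

The enlarged class has minimal risk at most $\log2$, and $\eta\Lambda'^2/B\lesssim1$. Applying (S5) with $M+1$ rewards yields
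$$
\mathcal E(\widehat r)\lesssim\varepsilon/\eta+\eta\Lambda'^2/B\lesssim\sqrt{\varepsilon/B}\,\Lambda'.\qquad\square
$$

## S.5 Lower bounds

A *test pair* consists of a symmetric law $\mu$ on $\mathcal Y^2$, preferences $p_\pm$, and rewards $r_\pm\in[0,B]^{\mathcal Y}$ such that
$$
\sum_{y'}\mu(y,y')\big[p_\pm(y,y')-\sigma\{r_\pm(y)-r_\pm(y')\}\big]=0\quad\text{for all }y. \tag{S16}
$$
As in (S1), $r_\pm$ then minimizes the cross-entropy under $(\mu,p_\pm)$ over all rewards. The excess risk of any $f$ is $D_\pm(f)=\mathbb E_\mu K(\Delta_{r_\pm},\Delta_{f-r_\pm})$. Let $G=\inf_f\{D_+(f)+D_-(f)\}$, and let $\mathcal I>0$ be an upper bound on $\mathbb E_\mu\mathrm{KL}\{\mathrm{Ber}(p_+)\|\mathrm{Ber}(p_-)\}$.

**Lemma S.2.**

*(a) If $\mu=\pi\otimes\pi$, then $\mathfrak R_{\rm known}\gtrsim G\min(1,\varepsilon/\mathcal I)$, even when $\mathcal R$ must contain a minimizer of $L$ over all rewards.*

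*(b) If $\mu$ is uniform on the edges of a graph, taken in both orientations, the same bound holds for $\mathfrak R_{\rm span}$ and $\mathfrak R_{\rm unknown}$.*

*Proof.* We use Assouad's method. Let $k=\lfloor\log_2M\rfloor$ and $\lambda=\min\{1,k/(n\mathcal I)\}$. Take $k$ blocks of prompts, each of probability $\lambda/k$. Put the remaining mass on a prompt whose reference policy is deterministic. For $\theta\in\{\pm\}^k$, use $p_{\theta_j}$ and $r_{\theta_j}$ throughout block $j$. The $2^k$ resulting rewards $r_\theta$ form $\mathcal R$. Draw $\theta$ uniformly. We bound the mean of $L(\widehat r)-L(r_\theta)$ from below.

In (a), each block is one prompt with reference policy $\pi$. The data laws at two neighboring values of $\theta$ have KL divergence at most $n\lambda\mathcal I/k\le1$. By Pinsker's inequality their total variation distance is at most $2^{-1/2}$. Since $D_\pm\ge0$, each block contributes at least $(\lambda/k)(G/2)(1-2^{-1/2})$. Summing proves (a).

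For $\mathfrak R_{\rm span}$, give each block one equally likely prompt per edge, with reference policy uniform on its two endpoints. A reward in the span equals the same function $f$ at all prompts of block $j$. Its excess risk there is $D_{\theta_j}(f)/2$, and the argument of (a) applies.

For $\mathfrak R_{\rm unknown}$, give each block $N>n$ equally likely prompts. Assign each prompt an independent uniform edge, and define its reference policy as before. Average over this assignment. The KL bound persists by convexity.

Given $\theta$ and the data, the edges of unseen prompts are still uniform. Let $\widehat f_j$ be the average of $\widehat r(x,\cdot)$ over the unseen prompts of block $j$. By convexity, the conditional mean excess risk in that block is at least
$$
\tfrac12(1-n/N)D_{\theta_j}(\widehat f_j)-(B+1)n/N .
$$
Apply the argument of (a) to $\widehat f_j$ and let $N\to\infty$. $\square$

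Two equally likely responses with BT preferences and $r_+=(1,0)$, $r_-=(0,1)$ give $G\asymp\mathcal I\asymp1$. So all three minimax risks are $\gtrsim\varepsilon$. This proves both lower bounds when $B$ or $1/\varepsilon$ is bounded by a universal constant. We assume below that both are large.

In each construction, an involution of $\mathcal Y$ preserves $\mu$ and exchanges $r_+$ and $r_-$. By convexity, it suffices to consider invariant $f$ when bounding $G$.

**Construction for Theorem 5.1 and Corollary 5.3.** Let $c_0$ be a small universal constant. Take an integer $t\ge24$ and $\nu>0$ with
$$
\nu t\le c_0,\qquad 2t+2\log(1/\nu)+2\le B. \tag{S17}
$$
Let $A=t+\lceil\log(1/\nu)\rceil$. The responses are the integers $-A,\dots,A$ and two further responses $y_1,y_2$. Set $\pi(j)=\nu$ for $|j|<A$ and $\pi(y_i)=\nu^2$. Split the remaining mass equally between $\pm A$, so that each has mass in $[1/3,1/2]$. Set
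$$
r_\pm(j)=j,\qquad r_\pm(y_1)=\pm t,\qquad r_\pm(y_2)=\mp t .
$$
Adding $A$ places these rewards in $[0,B]$.

Let $p_0$ be the average of their two BT preferences. Its win rates agree with $b_{r_\pm}$ at every integer. The win rates $b_{r_\pm}$ exceed those of $p_0$ by $\pm\chi$ at $y_1$ and by $\mp\chi$ at $y_2$, where
$$
2\chi=\mathbb E\big[\sigma\{t-r_+(Y)\}-\sigma\{-t-r_+(Y)\}\big]\le2t\nu+\nu+2\nu^2\le4t\nu .
$$
Here we used $\sum_{j\in\mathbb Z}\{\sigma(t-j)-\sigma(-t-j)\}=2t$ and $e^{t-A}\le\nu$.

To *push* an amount $\varphi$ along $y\to y'$ means to add $\varphi/\{\pi(y)\pi(y')\}$ to $p(y,y')$ and subtract it from $p(y',y)$. Pushing around a cycle preserves all win rates. Starting from $p_0$, push $\nu^2/16$ around each of the two cycles
$$
y_i\to A\to A-1\to\dots\to-A\to y_i .
$$
Then push $\pm\chi\nu^2$ along $y_1\to A\to y_2$, and call the result $p_\pm$. Condition (S16) holds by construction.

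These are valid probabilities: $p_\pm(j+1,j)\le\sigma(1)+1/8<1$, $p_\pm(-A,y_i)\le1/2$, and $p_\pm(y_i,A)\in[1/16,1/2]$. The two preferences differ only on the pairs $\{y_i,A\}$, and there by $O(t\nu)$. So we may take $\mathcal I\asymp\nu^4t^2$.

To bound $G$, let $f(y_1)=f(y_2)$.

- Suppose $f(j)-f(j-t)\le t/2$ for some $j\in\{1,\dots,t\}$. Apply (S2) and Jensen's inequality to the $t$ consecutive pairs between $j-t$ and $j$. This gives $D_+(f)\gtrsim\nu^2tH(1/2)\gtrsim\nu^3t^2$.
- Otherwise $\sum_{j=1-t}^t|f(y_1)-f(j)|\ge t^2/2$. For each such $j$, the response $y_1$ lies weakly above $j$ under $r_+$ and below it under $r_-$. The two KL terms of this pair therefore sum to at least $|f(y_1)-f(j)|/2-2\log2$. Hence $D_+(f)+D_-(f)\ge\nu^3(t^2/4-4t\log2)\ge\nu^3t^2/8$.

Lemma S.2(a) now gives $\mathfrak R_{\rm known}\gtrsim\min\{\nu^3t^2,\ \varepsilon/\nu\}$. Let $z=\kappa\sqrt\varepsilon$, and let $z_0$ be a large universal constant.

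- If $z\le z_0$, take $t=24$ and $\nu=e^{25-B/2}$. Then (S17) holds, and the bound is $\gtrsim\sqrt\kappa\,\varepsilon\ge\varepsilon^{3/4}\sqrt{\log(1+z)}$.
- If $z>z_0$, take $t=\lfloor\min\{\frac14\log z,\varepsilon^{-1/2}\}\rfloor$ and $\nu=c_0\varepsilon^{1/4}t^{-1/2}$. Then (S17) holds, because $2t+\log t\le\frac34\log z$ and $B=\log z+\frac12\log(1/\varepsilon)$. The bound is $\gtrsim\varepsilon^{3/4}\sqrt t$.

In both cases this is the rate of Theorem 5.1. $\square$

**Construction for Theorem 5.2.** Take integers $1\le t\le A$ with $A+t\le B$, and put $\nu=e^{t-A}$. The responses are $P_0,\dots,P_A,Q_0,\dots,Q_A$. Let $r_+(P_j)=j+t$ and $r_+(Q_j)=j$. Obtain $r_-$ by exchanging $P$ and $Q$. The graph is the cycle
$$
P_0\to Q_A\to Q_{A-1}\to\dots\to Q_0\to P_A\to P_{A-1}\to\dots\to P_0 .
$$
On each arc $y\to y'$, set $p_\pm(y,y')=\sigma\{r_\pm(y)-r_\pm(y')\}+1/4$. This is a probability because $\sigma(1)<3/4$, and (S16) holds.

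The preferences differ only on the two arcs joining $P$ and $Q$. There they lie in $[1/4,3/4]$ and differ by at most $\nu$. So we may take $\mathcal I\asymp\nu^2/A$.

Let $f(P_j)=f(Q_j)$ for all $j$. If $f(P_A)-f(P_0)\ge A-t/2$, then (S2) shows that the arc $P_0\to Q_A$ has KL term at least $\nu H(t/2)/4\gtrsim\nu t$ under $r_+$. Otherwise, the arcs within $P$ have total KL term
$$
\gtrsim AH\{t/(2A)\}\gtrsim t^2/A\ge\nu t,
$$
since $t/A\ge1/(1+A-t)\ge\nu$. Thus $G\gtrsim\nu t/A$, and Lemma S.2(b) gives the lower bound $t\min\{\nu/B,\ \varepsilon/\nu\}$ up to a constant.

The risks are nondecreasing in $B$, and the claimed rate equals $1$ at $B=1/\varepsilon$. So assume $\varepsilon B\le1$, and let $z=\kappa\sqrt{\varepsilon B}$.

- If $z\le e^5$, take $t=1$ and $A=\lfloor B\rfloor-1$. The bound is $\gtrsim\kappa\varepsilon\ge\sqrt{\varepsilon/B}\log(1+z)$.
- If $z>e^5$, let $j_0=\lceil\frac12\log\{1/(\varepsilon B)\}\rceil$, $t=\lfloor(B-j_0)/2\rfloor$ and $A=t+j_0$. Then $\nu\asymp\sqrt{\varepsilon B}$ and $t\ge(\log z-3)/2$. The bound is again $\gtrsim\sqrt{\varepsilon/B}\log(1+z)$. $\square$

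At most two responses occur at each prompt of this construction. The lower bound of Theorem 5.2 therefore holds even when the BT model is correct and only the reward class is wrong.

## S.6 Proof of Theorem 5.4

Take $\eta=c_1\min\{m\sqrt\varepsilon/B^2,\ (Bm+B^4)^{-1}\}$, with $c_1$ a small universal constant. Since $v_k\le B^2$, we have $\gamma\le1$ and $\int_0^B\gamma\le1$. Fix a prompt and the weights $w_i$. Define upsets, $\xi_r$, $a$ and $c$ relative to $f=\bar f$, and put $V=\mathbb E[e^{-|\Delta_f|}v(Y,Y')]$.

**Step 1: The mean reward.** For either label, $\mathbb E_{r\sim w_i}\xi_r$ equals $\bar K:=\mathbb E_{r\sim w_i}K(\Delta_f,\Delta_{r-f})$. By (S2), $\bar K\gtrsim e^{-|\Delta_f|}v/B$. Also
$$
\ell_f+\log q_i=\eta^{-1}\log\mathbb E_{r\sim w_i}e^{-\eta\xi_r}\le-\bar K+\eta\,\mathbb E_{r\sim w_i}\xi_r^2 .
$$
By (S3), the last expectation is at most $v$. It is $O(B\bar K)$ on non-upsets and on pairs with $|\Delta_f|<2$. Hence
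$$
\ell_f+\log q_i\le-\bar K/2+\eta v\,1\{\text{upset with }|\Delta_f|\ge2\}. \tag{S18}
$$

**Step 2: Contraction pays for upsets.** Passing from $f$ to $f_i$ shrinks the gap of a pair by $\Gamma\le\min(1,|\Delta_f|)$, where $\Gamma$ is the integral of $\gamma$ between its two rewards. The loss of an upset falls by at least $\Gamma/2$. Any other loss rises by at most $\Gamma e^{1-|\Delta_f|}$.

Suppose $f(y')\ge f(y)+2$. Let $j=\lceil f(y)\rceil$ and $j'=\lfloor f(y')\rfloor>j$. Put $e_k(y)=v(y,\widetilde Y_k)$ if that anchor exists, and $e_k(y)=0$ otherwise. Then
$$
v(y,y')\le3e_j(y)+3e_{j'}(y')+3B\sum_{k=j}^{j'-1}v_k .
$$
If all these anchors exist, this follows from the triangle inequality for $\sqrt v$ and Cauchy–Schwarz. If one is missing, the sum is at least $B^2\ge v(y,y')$. Consequently, $\eta v(y,y')-\Gamma/2\le3\eta\{e_j(y)+e_{j'}(y')\}$.

**Step 3: Averaging over the generations.** The anchor $\widetilde Y_k$ is missing with probability at most $e^{-ma(k)}$, and
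$$
\mathbb P(\widetilde Y_k=y)\le\pi(y)e^{-|f(y)-k|}\min\{m,1/a(k)\}.
$$
The terms $e_j$ and $e_{j'}$ therefore contribute $O(\eta mV)$ in expectation.

Consecutive anchors are independent, and $\log a$ is $1$-Lipschitz. For $t\in[k,k+1)$, (S4) gives
$$
c(t)\,\mathbb Ev_k\lesssim a(k)a(k+1)\,\mathbb Ev_k\lesssim V+B^2\sup_{z>0}z^2e^{-mz}\lesssim V+B^2/m^2 .
$$
So the expected increase on non-upsets is at most $2e\,\mathbb E\int\gamma c\lesssim\eta B^2(V+B^2/m^2)$. Combining this with (S18), for a universal $C$,
$$
\mathbb E[\ell_{f_i}+\log q_i]\le-\frac{V}{CB}+C\eta(m+B^2)V+\frac{C\eta B^4}{m^2}\le\frac{C\eta B^4}{m^2},
$$
provided $c_1$ is small enough. Now (S6) and the choice of $\eta$ give the theorem. $\square$

## S.7 Proof of Proposition 5.5

Apply (S1) at $f=r$ with $h=4(b-b_r)$, and average over prompts. Since $K(\Delta,\delta)\le\delta^2/8$ and $\mathbb E\Delta_h^2\le2\mathbb Eh^2$,
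$$
L(r)-\inf L\ge4\,\mathbb E(b-b_r)^2 .
$$
At each prompt, $b_r$ is an increasing function of $r$. Among $N$ draws, the rule based on $r$ thus maximizes $b_r$, while the optimal rule maximizes $b$. The values of $b$ at their choices differ by at most $\{2\sum_{j\le N}(b-b_r)(Y_j)^2\}^{1/2}$. Take expectations over the draws and over $r=\widehat r$, and apply Jensen's inequality. $\square$
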